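# On the Communication Cost of Federated Optimization: Hessian Similarity Matters Only in Root Mean Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods save communication when the clients have similar Hessians. The best known guarantees measure this similarity by the *largest* eigenvalue of the Hessian differences. We show that under third-order smoothness it is enough to pay for the *root mean square* of the eigenvalues. Let $\delta$ bound the Hessian differences in Frobenius norm, let the global Hessian be $H$-Lipschitz, and let $B$ bound the initial distance to a minimizer. Then convex clients in dimension $d$ reach accuracy $\varepsilon$ with as much communication as
$$\tilde O\Big(1+\sqrt{\frac{\delta}{\sqrt d}\cdot\frac{B^2}{\varepsilon}}+\Big(\frac{HB^3}{\varepsilon}\Big)^{2/7}\Big)$$
model vectors, counting uploads and downloads. This improves the accelerated similarity methods by a factor of up to $d^{1/4}$, already for two clients. We then show that in high dimension $\delta$ also disappears from the number of rounds, even for non-convex clients: $\tilde O(1+(HB^3/\varepsilon)^{2/7})$ rounds with model-sized messages suffice. Unless $\delta$ is small, this is optimal up to logarithms among all randomized protocols.

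## 1. Introduction

In Federated Learning (FL), many clients train one model while keeping their data to themselves. Computation on a client is cheap compared with sending a large model over a network. A central question is therefore how much communication local work can replace, and which properties of the problem decide this. Zindari, Luo and Stich [22] singled out two such properties, Hessian similarity and third-order smoothness. They showed that when both parameters vanish, Local SGD with many local steps needs a single round, however different the clients' gradients are. They state both assumptions in the Frobenius norm, although their proofs use only the operator norm. This work shows that the Frobenius norm is worth much more than that.

**Related Work.** The analysis of [22] was developed further for Local SGD in [14, 15], and SCAFFOLD is studied under Hessian similarity in [19]. Methods that solve local subproblems are faster. If $\delta_{\rm op}$ bounds the Hessian differences in operator norm, the line of work that began with DANE and DiSCO [17, 21] reaches $O(\sqrt{\delta_{\rm op}B^2/\varepsilon})$ rounds of $d$-dimensional messages [7, 9]. This rate is usually called optimal, because Arjevani and Shamir [1] proved a matching lower bound for methods that obey a span condition. Second-order methods that combine similarity with a Lipschitz Hessian keep the dependence on $\delta_{\rm op}$ [18]. Others transmit the Hessians gradually over many rounds [6, 11].

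Compression has also been combined with similarity [3], but the gain there comes from having many clients. CORE [20] compresses gradients with shared random projections. Its cost depends on the spectrum of the Hessian itself, so it stays large when the clients share a stiff Hessian, even if they are identical. On a single machine, $(HB^3/\varepsilon)^{2/7}$ is the optimal number of second-order oracle calls [2, 10, 13]. That lower bound does not apply to clients that know their functions completely.

**Our contribution.** We replace $\delta_{\rm op}$ by $\delta/\sqrt d$ in the total communication, at the price of a term in $H$ that is of lower order as $\varepsilon\to0$ (Theorem 1). The new parameter is never larger than the old one, and it can be $\sqrt d$ times smaller. We next give a protocol that goes below the round lower bound of [1] in high dimension and, like [22], needs convexity and third-order smoothness only for the global function (Theorem 3). Finally, we prove a matching lower bound for that regime with no span condition (Theorem 4). Both protocols rest on one fact: under Frobenius similarity, a highly accurate *global* Newton step costs about as much communication as a gradient.

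## 2. Setting

There are $M$ clients, and client $m$ holds a twice continuously differentiable function $f_m:\mathbb R^d\to\mathbb R$. Writing $\operatorname{avg}_m$ for $\frac1M\sum_{m=1}^M$, the problem is
$$\min_{x\in\mathbb R^d}\big[f(x):=\operatorname{avg}_m f_m(x)\big].\tag{1}$$
In one *round*, every client sends a bit string to the server, and the server broadcasts a bit string. The *volume* of a protocol is the largest total number of bits that a client sends and receives. The parties share random bits and know the parameters below. At the end the server outputs a point $\hat x$, which is an *$\varepsilon$-solution* if $f(\hat x)-\min f\le\varepsilon$.

Local computation is free and noiseless, as in [1]. This corresponds to the limit of many local steps. Our protocols use only local gradients, local Hessians and linear algebra.

**Assumption 1 (Smoothness)** *For all $m$ and $x$, $\|\nabla^2f_m(x)\|\le L$.*

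**Assumption 2 (Convexity)** *The global function $f$ is convex and has a minimizer $x^\star$ within distance $B$ of the starting point $x_0=0$.*

**Assumption 3 (Gradient Similarity at Optimum)** *For all $m$, $\|\nabla f_m(x^\star)\|\le\zeta_\star$.*

The parameters $L$ and $\zeta_\star$ will appear only inside logarithms.

**Assumption 4 (Lipschitz Hessian)** *For all $x,y$, $\|\nabla^2f(x)-\nabla^2f(y)\|_F\le H\|x-y\|$.*

This concerns the global function alone. Our upper bounds need it only in operator norm, while the lower bound satisfies it as stated.

**Assumption 5 (Hessian Similarity)** *For all $m$ and $x$, $\|\nabla^2f_m(x)-\nabla^2f(x)\|_F\le\delta$.*

Thus $\delta/\sqrt d$ bounds the root mean square of the eigenvalues of each Hessian difference. The smallest valid constants satisfy $\delta/\sqrt d\le\delta_{\rm op}\le\delta$.

Throughout, $\Lambda$ is any number with
$$\Lambda\ge10+d+M+(LB^2+\delta B^2+HB^3+\zeta_\star B)/\varepsilon,$$
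and $\tilde O$ and $\tilde\Theta$ hide powers of $\log\Lambda$.

## 3. Convergence Rates

We bound first the volume and then the number of rounds. Two quadratic examples with $\mu$-strongly convex clients show what is at stake.

**Quadratics with identical Hessians:** Here $\delta=0$, and the average of the local minimizers is $x^\star$. One exchange of models is enough, as observed in [22].

**Quadratics whose Hessians differ in few directions:** Suppose each Hessian difference has $d^{1/5}$ nonzero eigenvalues, all of magnitude $\mu d^{2/5}$. The rest of the Hessian is arbitrary, and no client knows in which directions it differs from the others. The known guarantee is $\sqrt{\delta_{\rm op}/\mu}=d^{1/5}$ exchanges of models, and transmitting the exceptional directions costs just as much. However, $\delta/\sqrt d=\mu$. We will see that, up to logarithms, this example needs no more volume than the first.

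To state the results, define
$$\psi(\delta):=\sqrt{\frac{\delta B^2}{\varepsilon}},\qquad\varphi(H):=\Big(\frac{HB^3}{\varepsilon}\Big)^{2/7}.\tag{2}$$

**Theorem 1** *Let Assumptions 1–5 hold and let every $f_m$ be convex. There is a protocol that finds an $\varepsilon$-solution with probability at least $1-1/\Lambda$ and has volume*
$$\tilde O\Big(d\,\big[\,1+\psi(\delta/\sqrt d)+\varphi(H)\,\big]\Big).\tag{3}$$

Ignoring logarithms, a budget of $R$ model vectors gives the error
$$\frac{\delta B^2}{\sqrt d\,R^2}+\frac{HB^3}{R^{7/2}},\tag{4}$$
while the methods of [7, 9] give $\delta_{\rm op}B^2/R^2$. For quadratic $f$, and for any fixed problem once $\varepsilon$ is small, (3) improves on their volume by the factor $(\sqrt d\,\delta_{\rm op}/\delta)^{1/2}\in[1,d^{1/4}]$, up to logarithms. The saving comes from short messages: each model's worth of volume is spread over about $\sqrt d$ rounds.

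**Corollary 2 (Strongly convex functions and quadratics)** *If in addition $f$ is $\mu$-strongly convex, the volume is*
$$\tilde O\Big(d+d^{3/4}\sqrt{\delta/\mu}+d\,(HB/\mu)^{2/7}\Big).\tag{5}$$
*In particular, if $f$ is quadratic and $\delta\le\mu\sqrt d$, then $\tilde O(d)$ bits per client suffice.*

Up to logarithms, the last bound is the cost of writing down the answer.

The difficulty in Theorem 1 is that compressing a vector creates noise in all directions, and the large shared part of the Hessian amplifies it. We rewrite the Newton system as $(I+\mathbf S)\mathbf u=\mathbf r$ with $\mathbf S$ skew-symmetric, adapting the Kerzman–Stein formula from complex analysis [8]. In this form, all communication passes through one commutator, from which the shared Hessian cancels. Applying the commutator takes two compressions in a row. To average out the noise of both, we split each update into two "half integrations". This uses the square-root factorization of running sums known from private continual counting [4].

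We now keep the messages model-sized and count rounds.

**Theorem 3** *Let Assumptions 1–5 hold, with possibly non-convex clients. There is a protocol with messages of $\tilde O(d)$ bits that finds an $\varepsilon$-solution with probability at least $1-1/\Lambda$ in*
$$\tilde O\big(1+\psi(\delta/d^{1/12})+\varphi(H)\big)\tag{6}$$
*rounds. For convex clients, $d^{1/12}$ can be replaced by $d^{1/8}$.*

So if $f$ is quadratic and $d\ge(\delta B^2/\varepsilon)^{12}$, polylogarithmically many rounds suffice. Methods in the span class of [1] cannot do this in any dimension. Their chain instance, cut to $O(R)$ coordinates, has $\delta=O(\sqrt R\,\delta_{\rm op})$ and forces error $\Omega(\delta B^2/R^{5/2})$ after $R$ rounds.

The idea behind Theorem 3 is that the bias of averaging local Newton steps is essentially a covariance between the local Hessians and their inverses. Both factors are small in Frobenius norm, so sketches whose size does not depend on $d$ can remove the bias.

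The term $\varphi(H)$ cannot be avoided, even with messages long enough to contain entire Hessians.

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Let $M=2$, let $\delta,H,B>0$, and let $R\ge1$ and $d\ge2$ satisfy $d\ge CR^3\log d$. Consider any randomized protocol with $R$ rounds and at most $d^3$ bits per message. Then there are convex clients satisfying Assumptions 1–5 with $L=\delta$ and $\zeta_\star=\delta B$ such that, with probability at least $1/3$,*
$$f(\hat x)-f(x^\star)\ge c\min\Big\{\frac{\delta B^2}{R^{5/2}\log d},\ \frac{HB^3}{R^{7/2}\log^2d}\Big\}.\tag{7}$$

**Corollary 5 (Round complexity in high dimension)** *Let $M=2$, $\varphi(H)\ge1$, $L\ge\delta\ge HB/\varphi(H)$ and $\zeta_\star\ge\delta B$. Let $d$ be sufficiently large, with $d\ge(\delta B^2/\varepsilon)^{12}$ and $\Lambda\le d^{O(1)}$. Then the optimal number of rounds with $\tilde O(d)$-bit messages is $\tilde\Theta\big((HB^3/\varepsilon)^{2/7}\big)$.*

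## 4. Conclusion

Under third-order smoothness, the volume needed for federated convex optimization is bounded in terms of the root mean square of the Hessian dissimilarity. In high dimension, unless $\delta$ is small, the optimal number of rounds is set by third-order smoothness alone.

We do not prove a lower bound on the volume, and we have not optimized the exponents $1/12$ and $1/8$, which are too small to be practical. Our protocols also use exact local Hessians and shared randomness. A version with a fixed budget of stochastic gradients is a natural next step.

## Appendix A. Proofs

Table 1 collects the notation. Other symbols are local to the proof in which they appear.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal H$ | Tuples $\mathbf u=(u_1,\dots,u_M)$ in $\mathbb R^d$, with $\lVert\mathbf u\rVert^2=\operatorname{avg}_m\lVert u_m\rVert^2$ |
| $\Pi$ | Orthogonal projection of $\mathcal H$ that replaces each $u_m$ by the average |
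| $\omega$ | Shared uniform random vector in $\{-1,1\}^d$ |
| $\lVert G\rVert,\ \lVert G\rVert_4$ | Operator norm and Schatten 4-norm of a linear map |
| $\lVert G\rVert_{(d)}$ | Euclidean norm of the $d$ largest singular values |
| $\lvert G\rvert$ | $\min\{\lVert G\rVert,\ d^{-1/4}\lVert G\rVert_4\}$ |
| $\lVert v\rVert_{L^2}$ | $(\mathbb E\lVert v\rVert^2)^{1/2}$ for a random vector $v$ |
| $\mathcal N(v)$ | Supremum of $\lVert Gv\rVert_{L^2}$ over non-random $G$ with $\lvert G\rvert\le1$ |

**Linear systems.** A *$(\kappa,\Gamma)$-system* consists of a symmetric matrix $A_m$ and a vector $b_m$ on each client. Their averages $A$ and $b$ satisfy
$$A\succeq I,\qquad\|A_m-A\|_F\le\kappa,$$
and the numbers $2,d,M,\kappa,\|A_m\|,\|b_m\|$ are all at most $\Gamma$. The system is *definite* if every $A_m\succeq I$. To *solve* it means that all parties obtain the same vector, which is within $1/\Gamma$ of $A^{-1}b$ with probability at least $1-1/\Gamma$.

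**Rounding.** Our protocols communicate only by *averaging* numbers. Each client rounds its number to one of the two nearest multiples of $\gamma$, without bias and with fresh randomness. The server broadcasts the exact mean of the rounded numbers. Here $\gamma=\Gamma^{-C_0}$ for a large absolute constant $C_0$, and the exponents written $O(1)$ do not depend on $C_0$.

Each solver transmits $\Gamma^{O(1)}$ numbers, each with second moment $\Gamma^{O(1)}$. By Markov's inequality they all fit into $O(\log\Gamma)$ bits, except with probability $1/(2\Gamma)$, in which case the solver aborts. It is therefore enough to count numbers and to reach $L^2$ error $\Gamma^{-2}$.

We begin with the lemmas used in the proofs.

**Lemma 6** *Let $\mathbf z$ be a fixed element of $\mathbb R^d$, $\mathcal H$ or $\mathcal H\times\mathcal H$. Let $T$ apply $\omega\omega^\top$ to every member of the tuple $\mathbf z$. Then $\mathbb E\,T\mathbf z=\mathbf z$, and for every fixed linear map $G$,*
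$$\mathbb E\|G(T\mathbf z-\mathbf z)\|^2\le2\|G\|_{(d)}^2\|\mathbf z\|^2,\qquad\mathbb E\|GT\mathbf z\|^2\le3\|G\|_F^2\|\mathbf z\|^2.$$

**Proof** Let $\mathbf z^{ij}$ be obtained by applying $e_ie_j^\top$ to every member. Then $T\mathbf z-\mathbf z=\sum_{i<j}\omega_i\omega_j(\mathbf z^{ij}+\mathbf z^{ji})$, and the variables $\omega_i\omega_j$ are centered and orthonormal. So the first expectation is at most $2\sum_j\sum_i\|G\mathbf z^{ij}\|^2$. For fixed $j$, the $d$ tuples $\mathbf z^{ij}$ are orthogonal and have a common norm $c_j$, where $\sum_jc_j^2=\|\mathbf z\|^2$. Hence the inner sum is at most $c_j^2\|G\|_{(d)}^2$. Adding $\|G\mathbf z\|^2$ gives the second bound. ■

The next inequality is classical, and its proof follows Powers and Størmer [16].

**Lemma 7** *For positive semidefinite $X$ and $Y$, $\|X^{1/2}-Y^{1/2}\|_4^2\le\|X-Y\|_F$.*

**Proof** Let $F=X^{1/2}-Y^{1/2}$ and $G=X^{1/2}+Y^{1/2}$, so that $X-Y=(FG+GF)/2$. If $e$ is a unit eigenvector of $F$ with eigenvalue $\theta$, then $e^\top Ge\ge|\theta|$. Therefore $|e^\top(X-Y)e|=|\theta|\,e^\top Ge\ge\theta^2$. Square this and sum over an eigenbasis. ■

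**Lemma 8** *The functional $\mathcal N$ is a norm with $\|v\|_{L^2}\le\mathcal N(v)\le d^{1/4}\|v\|_{L^2}$. For fixed $Y$ we have $\mathcal N(Yv)\le\|Y\|\,\mathcal N(v)$ and $\|Yv\|_{L^2}\le|Y|\,\mathcal N(v)$.*

*Moreover, let $\xi_\tau$ be martingale differences with $\|G\xi_\tau\|_{L^2}\le a\|G\|_{(d)}$ for all fixed $G$. Then for fixed maps $Y_\tau$,*
$$\mathcal N\Big(\sum_\tau Y_\tau\xi_\tau\Big)\le a\Big(d\sum_\tau|Y_\tau|^2\Big)^{1/2}.$$

**Proof** The first claims follow from the definition, using $|I|\le1$, $\|G\|\le d^{1/4}|G|$ and $|GY|\le|G|\,\|Y\|$.

For any map $Z$ we have $\|Z\|_{(d)}\le\min\{\sqrt d\|Z\|,\ d^{1/4}\|Z\|_4,\ \|Z\|_F\}$. Together with Hölder's inequality $\|GY\|_F\le\|G\|_4\|Y\|_4$, this gives $\|GY\|_{(d)}\le\sqrt d\,|G|\,|Y|$, whichever terms attain the minima in $|G|$ and $|Y|$. The last claim now follows from the orthogonality of martingale differences. ■

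The next lemma reduces optimization to linear systems. It is a variant of known accelerated proximal methods [5, 13], with a fixed schedule as in [10].

**Lemma 9** *Let Assumptions 1–5 hold and let $1\le\kappa\le d$. An $\varepsilon$-solution can be found with probability at least $1-1/\Lambda$ by solving*
$$O\big((1+\psi(\delta/\kappa)+\varphi(H))\log^2\Lambda\big)$$
*$(\kappa,\Gamma)$-systems with $\Gamma=\Lambda^{O(1)}$, and with no other communication. If the clients are convex, these systems are definite.*

**Proof** Rescale so that $B=\varepsilon=1$. Then $L,\delta,H,\zeta_\star\le\Lambda$. Division by $H=0$ is read as $+\infty$. Put
$$\lambda_0=\max\{1,\delta/\kappa\},\qquad\lambda_t=\lambda_0+Ht^{-3/2},\qquad a_t=\frac t{4\lambda_t},\qquad S_t=\sum_{i=1}^ta_i .$$
The $a_t$ increase, and $\lambda_i\le(t/i)^{3/2}\lambda_t$ for $1\le i\le t$. Hence
$$a_t^2\lambda_t\le\frac{t^2}{14\lambda_t}\le S_t\le ta_t.\tag{8}$$
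Choose $n=O(\sqrt{\lambda_0}+H^{2/7})$ with $28\lambda_n/n^2\le1/2$. Let $\chi=\Lambda^{-C}$ for a large constant $C$.

*Outer loop.* Start from $x_0=v_0=p_0=0$. For $t=1,\dots,n$ let
$$y_t=\frac{S_{t-1}x_{t-1}+a_tv_{t-1}}{S_t},\qquad p_t=\arg\min_x\Big\{f(x)+\frac{\lambda_t}2\|x-y_t\|^2\Big\}.$$
The inner loop below finds $x_t$ with $\|x_t-p_t\|\le\chi$. We then set $v_t=v_{t-1}-a_t\lambda_t(y_t-x_t)$.

Write $r_t=\|y_t-p_t\|$, $g_t=\nabla f(p_t)=\lambda_t(y_t-p_t)$ and $\Delta_t=f(p_t)-f(x^\star)$. Define $\tilde v_t=v_t+(S_t/a_{t+1})(x_t-p_t)$. Then $S_ty_t=S_{t-1}p_{t-1}+a_t\tilde v_{t-1}$. By (8), $\tilde v_t$ is within $3t\chi$ of $\tilde v_{t-1}-a_tg_t$. Convexity and (8) give
$$\begin{aligned}2S_t\Delta_t-2S_{t-1}\Delta_{t-1}&\le2\langle g_t,\ S_tp_t-S_{t-1}p_{t-1}-a_tx^\star\rangle\\&=-2S_t\lambda_tr_t^2+2a_t\langle g_t,\tilde v_{t-1}-x^\star\rangle\\&\le-S_t\lambda_tr_t^2+\|\tilde v_{t-1}-x^\star\|^2-\|\tilde v_{t-1}-a_tg_t-x^\star\|^2 .\end{aligned}$$
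So the potential $\Phi_t=2S_t\Delta_t+\|\tilde v_t-x^\star\|^2+\sum_{i\le t}S_i\lambda_ir_i^2$ satisfies $\sqrt{\Phi_t}\le\sqrt{\Phi_{t-1}}+3t\chi$. Since $\Phi_0\le1$, we get $\Phi_t\le4$ for all $t\le n$. Therefore
$$\Delta_n\le\frac{28\lambda_n}{n^2}\le\frac12,\qquad\sum_{t\le n}t^2r_t^2\le56.\tag{9}$$
By smoothness, $f(x_n)\le f(p_n)+\lambda_nr_n\chi+L\chi^2/2\le f(x^\star)+1$.

Proximal maps are nonexpansive and fix $x^\star$. Since $\|\tilde v_t-x^\star\|\le2$, induction shows that all $y_t$ and $p_t$ are within distance $2$ of $x^\star$.

*Inner loop.* Drop the index $t$, and let $p(\nu)$ minimize $F_\nu=f+\frac\nu2\|\cdot-y\|^2$. The distance $\|p(\nu)-y\|$ is nonincreasing in $\nu$. For $\nu\ge\lambda$ it is at most $\min\{r,2L/\nu\}$, and $r\le4$.

We maintain a pair $(x,\nu)$ with $\|x-p(\nu)\|\le\chi$, starting from $(y,\lambda+2L/\chi)$. While $\nu>\lambda$, one stage sets
$$\alpha=\min\Big\{1,\frac\lambda{4H(\|x-y\|+\chi)}\Big\},\qquad\nu'=\max\Big\{\lambda,\frac\nu{1+\alpha}\Big\}.$$
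Since $\nabla F_{\nu'}(p(\nu))=(\nu'-\nu)(p(\nu)-y)$, strong convexity gives $\|p(\nu')-p(\nu)\|\le\alpha\|p(\nu)-y\|$. Hence $e=\|x-p(\nu')\|$ is at most $\min\{5,\lambda/(2H)\}$.

A Newton step on $F_{\nu'}$, computed to accuracy $\chi/2$, turns $e$ into at most $He^2/(2\nu')+\chi/2\le e/4+\chi/2$. So $O(\log\Lambda)$ such steps restore the invariant at $\nu'$.

We have $1/\alpha=O(1+Hr/\lambda)$, so there are $O((1+Hr/\lambda)\log\Lambda)$ stages. By (9) and Cauchy–Schwarz,
$$\sum_{t\le n}\frac{Hr_t}{\lambda_t}\le\sum_{t\le n}t^{3/2}r_t\le8n.$$
The total number of Newton steps is therefore $O(n\log^2\Lambda)$.

Each Newton step requires solving the system with
$$A_m=\frac{\nabla^2f_m(x)+\nu'I}{\lambda_0},\qquad b_m=\frac{\nabla f_m(x)+\nu'(x-y)}{\lambda_0}.$$
Here $\|x-x^\star\|\le7$ and $\lambda_0\le\nu'\le\Lambda^{O(1)}$. So this is a $(\kappa,\Gamma)$-system when $\Gamma$ is a large enough power of $\Lambda$, and it is definite for convex clients. Such a $\Gamma$ also gives accuracy $\chi/2$ and total failure probability at most $1/\Lambda$. If a solve fails, we stop once the stated number of systems is used up. ■

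**Lemma 10 (Pointer chasing, [12, Corollary 1.3])** *Alice and Bob hold maps $\pi_A,\pi_B:[N]\to[N]$, respectively. Let $u_0=1$, let $u_i=\pi_A(u_{i-1})$ for odd $i$, and let $u_i=\pi_B(u_{i-1})$ for even $i$. Suppose a randomized protocol uses $k-1$ alternating messages, starting with Alice, and computes the parity of $u_k$ with error at most $1/3$. Then it communicates $\Omega(N/k)$ bits.*

### A.1. Proof of Theorem 1 and Corollary 2

**Proof** By Lemma 9 with $\kappa=\sqrt d$, it is enough to solve a definite $(\sqrt d,\Gamma)$-system by averaging $O(d\log^2\Gamma)$ numbers.

*Step 1: a skew-symmetric form.* Let $V_m=A_m^{1/2}$. Let $\mathbf V$ act on $\mathcal H$ by applying $V_m$ to member $m$, and let $\mathbf W=\mathbf V^{-1}$. Both act locally, and $\|\mathbf W\|\le1$. Define the skew-symmetric operators
$$\mathbf C=\mathbf V\Pi-\Pi\mathbf V,\qquad\mathbf S=\mathbf C\mathbf W+\mathbf W\mathbf C=\mathbf V\Pi\mathbf W-\mathbf W\Pi\mathbf V .$$
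By skew-symmetry, $\|(I+\mathbf S)^{-1}\|\le1$. Let $\mathbf b=(b_m)_m$, and let $\mathbf u^\star$ solve
$$(I+\mathbf S)\mathbf u^\star=\mathbf W\mathbf b.\tag{10}$$
Multiplying by $\Pi\mathbf V$ gives $\Pi\mathbf V^2\Pi\,\mathbf W\mathbf u^\star=\Pi\mathbf b$. In other words,
$$A^{-1}b=\operatorname{avg}_mV_m^{-1}u^\star_m.\tag{11}$$

Let $\mathbf F$ act by $F_m=V_m-A^{1/2}$. A matrix common to all clients commutes with $\Pi$, so $\mathbf C=\mathbf F\Pi-\Pi\mathbf F$. By Lemma 7,
$$\|\mathbf F\Pi\|_4^2=\|\operatorname{avg}_mF_m^2\|_F\le\operatorname{avg}_m\|F_m\|_4^2\le\sqrt d .$$
Thus $\|\mathbf C\|_4\le2d^{1/4}$ and $\|\mathbf S\|\le\|\mathbf S\|_4\le4d^{1/4}$, however large $A$ is.

Define $J:\mathcal H\to\mathcal H\times\mathcal H$ by $J\mathbf u=(\mathbf W\mathbf u,\mathbf u)$, and let $\mathbf C_2(\mathbf p,\mathbf p')=(\mathbf C\mathbf p',\mathbf C\mathbf p)$. Then
$$\mathbf S=J^\top\mathbf C_2J,\qquad\|J\|\le\sqrt2,\qquad|\mathbf C_2|\le3,\qquad|\mathbf S|\le4.\tag{12}$$

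*Step 2: one pass of the protocol.* A pass takes a tuple $\mathbf r$, which may depend on earlier passes, and approximates $\mathbf e=(I+\mathbf S)^{-1}\mathbf r$. Set
$$\eta=\frac1{17\sqrt d},\qquad\rho=1-\eta,\qquad n=\lceil3/\eta\rceil,\qquad\theta=\frac1{3200},\qquad\ell=\Big\lceil\frac{d\eta\log(1/\eta)}{\theta^2}\Big\rceil.$$
Define weights $k_j$ by
$$k(w)=\sum_{j\ge0}k_jw^j=\sqrt{\frac\eta{1-\rho w}}.$$
Then $0\le k_j=\sqrt\eta\,\rho^j4^{-j}\binom{2j}j\le\sqrt\eta\,\rho^j/\sqrt{j+1}$, and so
$$\sum_jk_j=1,\qquad\sum_jk_j^2\le2\eta\log(1/\eta).\tag{13}$$

Let each of $T_t$ and $T_t'$ be the mean of $\ell$ fresh independent copies of the sketch in Lemma 6. Start from $\mathbf u_0=0$, and for $t=0,\dots,n-1$ define
$$\begin{aligned}\mathbf p_t&=\sum_{\tau\le t}k_{t-\tau}(J\mathbf u_\tau+\xi_\tau),\qquad\mathbf q_t=\mathbf C_2\mathbf p_t,\\\mathbf u_{t+1}&=(1-\rho^{t+1})\mathbf r-J^\top\sum_{\tau\le t}k_{t-\tau}(\mathbf q_\tau+\xi'_\tau).\end{aligned}\tag{14}$$
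Here $J\mathbf u_t+\xi_t$ and $\mathbf q_t+\xi_t'$ are the rounded versions of $T_tJ\mathbf u_t$ and $T'_t\mathbf q_t$. They are obtained in two rounds.

1. For each $\omega$ in $T_t$, the clients average $\omega^\top V_m^{-1}u_{t,m}$ and $\omega^\top u_{t,m}$. Client $m$ keeps its own rounded numbers. It then knows its own members of $\mathbf p_t$, and also their averages over the clients.
2. For a tuple $\mathbf p$ with average $\bar p$, member $m$ of $\mathbf C\mathbf p$ is $V_m\bar p-\operatorname{avg}_iV_ip_i$. So for each $\omega$ in $T_t'$ and each half of $\mathbf p_t$, the clients average $\omega^\top V_ip_i$. Client $m$ subtracts the result from $\omega^\top V_m\bar p$.

The tuple $\mathbf q_t$ itself is never formed. A pass averages $4\ell n=O(d\log(2d))$ numbers.

*Step 3: the error of a pass.* Let $\mathbf X=\rho I-\eta\mathbf S$. By skew-symmetry, $\|\mathbf X\|^2\le\rho^2+16\sqrt d\,\eta^2\le1-\eta$. In particular,
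$$\sum_{j\ge0}\eta^2\|\mathbf X\|^{2j}\le\eta.\tag{15}$$
Write $\mathbf u(w)=\sum_t\mathbf u_tw^t$, and similarly for the noise. As an identity of formal power series up to order $n$, (14) says
$$\mathbf u(w)=\frac{\eta w\,\mathbf r}{(1-w)(1-\rho w)}-wk(w)^2\big(\mathbf S\mathbf u(w)+J^\top\mathbf C_2\xi(w)\big)-wk(w)J^\top\xi'(w).$$
Multiply by $1-\rho w$ and solve for $\mathbf u(w)$, using
$$(1-\rho w)(I-w\mathbf X)^{-1}=I-\eta w(I-w\mathbf X)^{-1}\mathbf S.$$
Comparing coefficients gives
$$\begin{aligned}\mathbf u_t-(I-\mathbf X^t)\mathbf e={}&-\sum_{\tau<t}\eta\mathbf X^{t-1-\tau}J^\top\mathbf C_2\,\xi_\tau-\sum_{\tau<t}k_{t-1-\tau}J^\top\xi'_\tau\\&+\sum_{j\ge0}k_j\sum_{\tau<t-1-j}\eta\mathbf X^{t-2-j-\tau}\mathbf SJ^\top\xi'_\tau .\end{aligned}\tag{16}$$

Put
$$U=\max_{t\le n}\mathcal N(\mathbf u_t),\qquad Q=\max_{t<n}\|\mathbf q_t\|_{L^2},\qquad\gamma'=\gamma\sqrt d,\qquad s=2(U+Q+\gamma').$$
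These are finite, because all the random variables are bounded. The sequences $\xi_t$ and $\xi_t'$ are martingale differences. Given the sketch vectors, their rounding parts are centered and have second moment at most $2\gamma'^2/\ell$. By Lemma 6, both sequences therefore satisfy the hypothesis of Lemma 8 with $a=s/\sqrt\ell$.

Apply Lemma 8 with (12), (13) and (15). The three terms of (16) have $\mathcal N$-norm at most $5\theta s$, $2\theta s$ and $6\theta s$. For the third term we bound each inner sum and use $\sum_jk_j=1$. Hence
$$\mathcal N\big(\mathbf u_t-(I-\mathbf X^t)\mathbf e\big)\le13\theta s.\tag{17}$$
Next, $\mathbf q_t=\sum_\tau k_{t-\tau}\mathbf C_2J\mathbf u_\tau+\sum_\tau k_{t-\tau}\mathbf C_2\xi_\tau$, so Lemma 8 gives $Q\le5U+5\theta s$. It follows that $s\le24(U+\gamma')$, and the right side of (17) is at most $(U+\gamma')/10$.

Since $\|I-\mathbf X^t\|\le2$, we get $U+\gamma'\le\frac{10}9(2\mathcal N(\mathbf e)+\gamma')$. Finally, $\|\mathbf X^n\|\le\exp(-3/2)$, so
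$$\mathcal N(\mathbf u_n-\mathbf e)\le\Big(\exp(-3/2)+\frac29\Big)\mathcal N(\mathbf e)+\frac{\gamma'}9\le\frac12\mathcal N(\mathbf e)+\gamma'.\tag{18}$$

*Step 4: restarts.* We maintain an approximation $\mathbf v$ of $\mathbf u^\star$, starting from $0$. By averaging the vectors $V_mv_m$ and $V_m^{-1}v_m$, the clients compute $\mathbf r=\mathbf W\mathbf b-(I+\mathbf S)\mathbf v$ up to an error of norm $2\sqrt\Gamma\gamma'$. They run a pass and add its output to $\mathbf v$. By (18),
$$\mathcal N(\mathbf v_{\rm new}-\mathbf u^\star)\le\tfrac12\mathcal N(\mathbf v-\mathbf u^\star)+\Gamma^{O(1)}\gamma .$$
Initially $\mathcal N(\mathbf u^\star)\le d^{1/4}\Gamma$. After $O(\log\Gamma)$ passes, the clients average $V_m^{-1}v_m$. By (11), the result is within $\Gamma^{-2}$ of $A^{-1}b$ in $L^2$.

In every pass, $U\le\Gamma^{O(1)}$ and $\|\mathbf p_t\|_{L^2}\le\sqrt2(dU+\gamma')$. So all transmitted numbers have second moment $\Gamma^{O(1)}$. In total we average $O(d\log^2\Gamma)$ numbers in $O(\sqrt d\log\Gamma)$ rounds. This proves Theorem 1.

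For Corollary 2, if $\varepsilon\ge\mu B^2/8$, then (3) already implies (5). Otherwise, run the protocol for $j=0,1,\dots$ from the previous output, with radius $B_j=2^{-j}B$ and accuracy $\varepsilon_j=\mu B_j^2/8$. By strong convexity, each output is within $B_{j+1}$ of $x^\star$. Stop after the first run with $\varepsilon_j\le\varepsilon$. There are $O(\log\Lambda)$ runs, each with volume (5). Using a fixed power of $\Lambda$ in each run keeps the total failure probability below $1/\Lambda$. ■

### A.2. Proof of Theorem 3

**Proof** For $\kappa\ge1$, we solve a $(\kappa,\Gamma)$-system in $O(\log\Gamma)$ rounds with $O(d+\kappa^{12})$ numbers per round. For definite systems, $O(d+\kappa^8)$ numbers per round suffice. The theorem then follows from Lemma 9 with $\kappa=d^{1/12}$ or $\kappa=d^{1/8}$.

*Step 1: the bias of averaged inverses.* Let $\tilde A_m=A_m+N_m$ be obtained by raising all eigenvalues of $A_m$ below $1$ to $1$. This is the Frobenius projection of $A_m$ onto the convex set $\{X\succeq I\}$, which contains $A$. Hence $\|N_m\|_F\le\kappa$ and $\|\tilde A_m-A\|_F\le\kappa$.

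Let $P_m=\tilde A_m^{-1}$, $P=\operatorname{avg}_mP_m$ and $D_m=A_m-A$. Then $P_mN_m=N_m$ and $P_mA_m=I-N_m$. Therefore
$$PA=I-K,\qquad K:=\operatorname{avg}_mN_m+\operatorname{avg}_m(P_m-P)D_m.\tag{19}$$
We use the norm $\|x\|_*=\|P^{-1/2}x\|$, which lies between $\|x\|$ and $\sqrt\Gamma\|x\|$. The matrix $PA$ is self-adjoint for this norm.

By operator convexity of the inverse, $P^{-1}\preceq\operatorname{avg}_m\tilde A_m\preceq A+\kappa I\preceq2\kappa A$. So the eigenvalues of $PA$ are at least $\sigma:=1/(2\kappa)$. For a definite system $N_m=0$, and we take $\sigma:=1$.

*Step 2: a rank-one estimate of $K$.* For independent $\omega$ and $\omega'$, let
$$z^\circ=\operatorname{avg}_m\big[N_m\omega+(\omega'^\top D_m\omega)P_m\omega'\big].$$
We claim that for every fixed $x$,
$$\mathbb E[(\omega^\top x)z^\circ]=Kx,\qquad\mathbb E\|(\omega^\top x)z^\circ\|_*^2\le25\kappa^4\|x\|_*^2.\tag{20}$$
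The first identity uses $\operatorname{avg}_mD_m=0$. For the second claim, write
$$P^{-1/2}(\omega^\top x)z^\circ=G_0Tx+G\,T'DTx.$$
Here $T$ and $T'$ are the sketches given by $\omega$ and $\omega'$, and
$$G_0=P^{-1/2}\operatorname{avg}_mN_m,\qquad Dx=(D_mx)_m,\qquad G\mathbf y=P^{-1/2}\operatorname{avg}_m(P_m-P)y_m.$$
By Lemma 6 and $\sqrt3\kappa+3\kappa^2\le5\kappa^2$, it is enough to show that these three maps have Frobenius norm at most $\kappa$. For $D$ this is the assumption.

For $G_0$, Cauchy–Schwarz and $P_m\preceq I$ give $\operatorname{avg}_mv^\top P_my_m\le(v^\top Pv)^{1/2}\|\mathbf y\|$ for all $v$. This means
$$\|\operatorname{avg}_mP_my_m\|_*\le\|\mathbf y\|.\tag{21}$$
Applying (21) to the columns of $N_m=P_mN_m$ gives $\|G_0\|_F\le\kappa$.

For $G$, fix $v$ and let $w_m=(P_m-P)v$. These vectors average to zero, and $\tilde A_mw_m=v-\tilde A_mPv$. Hence
$$\|\mathbf w\|^2\le\operatorname{avg}_mw_m^\top\tilde A_mw_m=-\operatorname{avg}_mw_m^\top(\tilde A_m-A)Pv .$$
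By Cauchy–Schwarz, $\|\mathbf w\|^2\le\operatorname{avg}_m\|(\tilde A_m-A)Pv\|^2$. For $v=P^{-1/2}e_i$ we have $\mathbf w=G^\top e_i$. Summing over $i$ gives $\|G\|_F^2\le\operatorname{avg}_m\|(\tilde A_m-A)P^{1/2}\|_F^2\le\kappa^2$. This proves (20).

It follows from (19) and (20) that the eigenvalues of $PA$ are at most $6\kappa^2$.

*Step 3: a pass of three rounds.* Let $\eta=\sigma/(1000\kappa^4)$, $\rho=1-\eta$ and $n=\lceil3/(\eta\sigma)\rceil$. Draw independent $\omega_t,\omega_t'$ for $0\le t<n$.

1. Average the vectors $b_m$, with result $\tilde b$. Also average the numbers $\omega_t'^\top A_m\omega_t$. Let $c_{m,t}$ be their rounded values and $\bar c_t$ their means. Client $m$ forms $z_{m,t}=N_m\omega_t+(c_{m,t}-\bar c_t)P_m\omega'_t$. Write $z_t=\operatorname{avg}_mz_{m,t}$.
2. Average the vectors $P_m\tilde b$, with result $y$. For all $\tau<t$, average $\omega_t^\top z_{m,\tau}$, with result $g_{t,\tau}$. All parties can now compute
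$$s_t=(1-\rho^t)\,\omega_t^\top y+\sum_{\tau<t}\eta\rho^{t-1-\tau}s_\tau g_{t,\tau},\qquad t=0,\dots,n-1.$$
3. Average the vectors $(1-\rho^n)y+\sum_{\tau<n}\eta\rho^{n-1-\tau}s_\tau z_{m,\tau}$. The result $\hat x$ is the output of the pass.

Each round carries $O(d+n^2)$ numbers, and $n^2=O(\kappa^8/\sigma^4)$, as claimed.

*Step 4: the error of a pass.* Up to the last rounding, $\hat x$ equals $x_n$, where
$$x_0=0,\qquad x_{t+1}=\rho x_t+\eta(y+s_tz_t).$$
Condition on $y$. Let $x^\circ=(PA)^{-1}y$, which is within $\Gamma^{O(1)}\gamma$ of $A^{-1}b$, and let $X=\|x^\circ\|_*$.

We reveal $\omega_t$, $\omega_t'$ and the roundings of $c_{\cdot,t}$ and $g_{t,\cdot}$ at time $t$. Then $x_t$ is determined by the past. We have $s_t=\omega_t^\top x_t+\alpha_t$ and $z_t=z_t^\circ+\beta_t$, where $\alpha_t$ and $\beta_t$ come from rounding. They are independent and centered given the past and $\omega_t,\omega'_t$. Hence $s_tz_t$ has conditional mean $Kx_t$. By the definition of $s_t$ and by (21),
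$$\|\alpha_t\|_{L^2}\le\gamma\max_{\tau<t}\|s_\tau\|_{L^2},\qquad\|\beta_t\|_*\le2\gamma\sqrt d,\qquad\|z_t\|_*\le\Gamma^{O(1)}.$$

Let $E_t=\mathbb E\|x_t-x^\circ\|_*^2$. Suppose inductively that $E_t\le X^2$ and that $\|s_\tau\|_{L^2}\le3X$ for $\tau<t$. Then $\mathbb E\|x_t\|_*^2\le4X^2$, so $\|s_t\|_{L^2}\le3X$. By (20),
$$(\mathbb E\|s_tz_t\|_*^2)^{1/2}\le10\kappa^2X+\Gamma^{O(1)}\gamma X\le11\kappa^2X.$$
By (19), the conditional mean of $x_{t+1}-x^\circ$ is $(I-\eta PA)(x_t-x^\circ)$. Therefore
$$E_{t+1}\le(1-\eta\sigma)^2E_t+121\eta^2\kappa^4X^2\le(1-\eta\sigma)E_t+0.121\,\eta\sigma X^2 .$$
This closes the induction and gives $E_n\le(\exp(-3)+0.121)X^2\le X^2/4$. Thus
$$\big(\mathbb E\|\hat x-A^{-1}b\|_*^2\big)^{1/2}\le\tfrac12\|A^{-1}b\|_*+\Gamma^{O(1)}\gamma .$$

Now replace $b_m$ by $b_m-A_m\hat x$ and repeat. After $O(\log\Gamma)$ passes, the sum of the outputs has $L^2$ error at most $\Gamma^{-2}$. The bounds above also show that all transmitted numbers have second moment $\Gamma^{O(1)}$. ■

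### A.3. Proof of Theorem 4 and Corollary 5

**Proof** As in [1], we split a chain between the two clients. We hide this chain among many decoys, so that finding it requires pointer chasing. Let
$$k=2R+1,\qquad n=2k,\qquad N=d^6,\qquad\beta=\frac1{300n},\qquad\tau=\frac\beta{\log(N+1)}.$$
Split $x\in\mathbb R^d$ into blocks $x^0,\dots,x^{n-1}$ of dimension $q=\lfloor d/n\rfloor$ and a remainder.

For large $C$ we have $q>24\beta^{-2}\log d$. By Hoeffding's inequality for random sign vectors, there are then unit vectors $w_1,\dots,w_N\in\mathbb R^q$ with $|\langle w_u,w_v\rangle|\le\beta$ for all $u\ne v$.

*The instance.* Take an input of Lemma 10. For $i\le k$, let $\pi_i=\pi_A$ if $i$ is odd and $\pi_i=\pi_B$ if $i$ is even. For $i>k$, let $\pi_i$ be the identity. Put $u_0=1$ and $u_i=\pi_i(u_{i-1})$. For $1\le i<n$ define
$$h_i(x)=\tau\log\Big(1+\sum_{u=1}^N\exp\frac{\langle w_u,x^{i-1}\rangle-\langle w_{\pi_i(u)},x^i\rangle}\tau\Big).$$
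With $g(x)=\|x\|^2/(2n)-\langle w_1,x^0\rangle$, let
$$F_1=g+2\sum_{i\text{ odd}}h_i,\qquad F_2=g+2\sum_{i\text{ even}}h_i,\qquad F=\frac{F_1+F_2}2 .$$
Both functions are convex. Alice knows $F_1$, and Bob knows $F_2$.

*Approximate minimizers reveal $u_k$.* Let $\tilde x=(w_{u_0},\dots,w_{u_{n-1}},0)$ and $z_i=\langle w_{u_i},x^i\rangle$. We have
$$h_i(x)\ge\max\{0,z_{i-1}-z_i\}\ge(1-i/n)(z_{i-1}-z_i).$$
Summing by parts gives
$$F(x)\ge\frac{\|x\|^2}{2n}-\frac1n\sum_{i=0}^{n-1}z_i=\frac{\|x-\tilde x\|^2}{2n}-\frac12 .$$
At $\tilde x$, every numerator in $h_i$ is at most $2\beta$. So $h_i(\tilde x)\le3\beta$ and $F(\tilde x)\le-\frac12+\frac1{100}$.

Therefore $F(x)\le\min F+\frac1{100}$ implies $\|x-\tilde x\|^2\le n/25$. The mean of the last $k$ blocks of such an $x$ is within $\sqrt{2/25}<0.3$ of $w_{u_k}$. Distinct vectors $w_u$ are at distance at least $1$, so $x$ determines $u_k$. In particular, the minimizer of $F$ has norm at most $2\sqrt n$.

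*Regularity.* For each $x$, there is a random vector $Y$ supported on blocks $i-1$ and $i$, with $\|Y\|\le\sqrt2$, such that
$$\nabla h_i=\mathbb EY,\qquad\nabla^2h_i=\tau^{-1}\mathbb E[\bar Y\bar Y^\top],\qquad\nabla^3h_i[v]=\tau^{-2}\mathbb E[\bar Y\bar Y^\top\langle\bar Y,v\rangle],$$
where $\bar Y=Y-\mathbb EY$. Hence
$$\|\nabla^2h_i\|_F\le2/\tau,\qquad\|\nabla^3h_i[v]\|_F\le6\tau^{-2}\|(v^{i-1},v^i)\|.$$
Terms $h_i$ of the same parity involve disjoint blocks. It follows that $\nabla^2F$ is $12\tau^{-2}$-Lipschitz in Frobenius norm, and that
$$\|\nabla^2F_m-\nabla^2F\|_F\le4\sqrt n/\tau,\qquad\|\nabla^2F_m\|\le5/\tau,\qquad\|\nabla F_m-\nabla F\|\le2\sqrt n .$$

Now set $f_m(x)=aF_m(sx)$, where
$$s=\frac{2\sqrt n}B,\qquad a=\min\Big\{\frac{\delta\tau}{4\sqrt n\,s^2},\ \frac{H\tau^2}{12s^3}\Big\}.$$
Then Assumptions 1–5 hold with $L=\delta$ and $\zeta_\star=\delta B$. Since $n=\Theta(R)$ and $1/\tau=\Theta(R\log d)$, the number $a/100$ is at least the right side of (7) for small $c$.

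*The reduction.* Suppose a protocol finds an $(a/100)$-solution with probability at least $2/3$ on all these instances. Alice and Bob simulate each round by sending each other the two clients' messages, after which both can simulate the server. They obtain $u_k$ from $s\hat x$, using $2R=k-1$ alternating messages and at most $2Rd^3\le2d^4$ bits. Lemma 10 requires $\Omega(N/k)=\Omega(d^5)$ bits. This is a contradiction for large $C$, which proves Theorem 4.

In Corollary 5, the upper bound is Theorem 3, because $\psi(\delta/d^{1/12})\le1$. For the lower bound, write $\varphi=\varphi(H)$. The hypotheses give $HB^3=\varepsilon\varphi^{7/2}$, $\delta B^2\ge\varepsilon\varphi^{5/2}$ and $d\ge\varphi^{30}$. They also ensure that a message of $\tilde O(d)$ bits has at most $d^3$ bits. So Theorem 4 applies to every $R\le c'\varphi/\log d$, and for a small constant $c'$ the right side of (7) exceeds $\varepsilon$. ■
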